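# Invariant weighting methods and the minimax number of ordinal violations in ordinally consistent pairwise comparison matrices

Claude

*Autonomous unpublished manuscript*

> "*It is widely agreed that the number of rank reversals is an important consideration when choosing a weight vector.*" (Furtado and Johnson, 2026, Section 1)

**Abstract.** In the best-worst method, logarithmic least squares reverses no stated preference if all intensities lie between $p$ and $p^3$. We determine how much of this guarantee survives when every pair is compared. Suppose that the preferences form a linear order and their intensities are real numbers in $[p,p^c]$, where $p,c>1$. Let $k=\lceil (c+1)/(c-1)\rceil$, and count a tie as a violation. Among anonymous weighting methods that are invariant to row multiplication, the least worst-case number of ordinal violations is exactly the number of within-group pairs when the alternatives are split into $k$ nearly equal groups. For $c\ge 3$ and $n$ alternatives, this is $\lfloor (n-1)^2/4\rfloor$, asymptotically half of the comparisons. The bound is attained by a piecewise linear variant of logarithmic least squares, tuned to the range. Logarithmic least squares itself is asymptotically optimal if and only if $(c+1)/(c-1)$ is an integer.

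**MSC class:** 05A05, 05C35, 90B50, 91B08

**JEL classification number:** C44, D71

## 1 Introduction

A decision-maker who prefers one alternative to another expects it to receive a higher weight. A failure of this expectation is called an ordinal violation. It can occur even if the stated preferences contain no cycle, because weights reflect the intensities of the preferences as well as their directions.

The number of violations is a standard criterion for evaluating weighting methods (Golany and Kress, 1993). Rezaei (2015) used it to argue, on statistical evidence, that the best-worst method outperforms the Analytic Hierarchy Process (Saaty, 1980), in which all pairs are compared. We study this criterion in the worst case.

### 1.1 Invariant weighting methods

Our lower bound uses two axioms from Csató (2017). *Anonymity* says that the labels of the alternatives are irrelevant. *Invariance to row multiplication* says that if an alternative becomes $\alpha$ times better in each of its comparisons, then its relative weight is multiplied by $\alpha$. We call a method with both properties *invariant*.

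This class contains the logarithmic least squares method (LLSM) and the right and inverse left eigenvector methods. With symmetric tie-breaking, it also contains the logarithmic least absolute values method. Its members can behave very differently: Tran (2013) shows that the eigenvector and LLSM rankings can be any two prescribed rankings of four or more alternatives.

### 1.2 Earlier work on ordinal violations

Kułakowski (2015) gives sufficient conditions for order preservation in terms of inconsistency. Csató and Rónyai (2016) find violations in incomplete matrices with acyclic preferences of equal intensity. Csató (2024) removes them by a lexicographic completion. Faramondi et al. (2020) impose ordinal requirements as constraints. Furtado and Johnson (2026) describe the fewest reversals possible for a given matrix, show that an efficient vector attains this number, and examine common weight vectors numerically.

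The closest work is Csató (2025), from which we take the form of our hypothesis. It proves that LLSM reverses no preference in a best-worst method matrix if all stated intensities lie in $[p,p^3]$. Ties are also excluded if the intensities stay below $p^3$. The exponent is independent of the number of alternatives.

### 1.3 The research gap

It is natural to ask whether such a guarantee extends to complete matrices, perhaps with a narrower range, a better weighting method, or a small share of exceptions. Simulations and counterexamples for individual methods cannot decide this. We are not aware of a previous result that determines the worst-case number of violations for complete matrices with bounded intensities, even for LLSM.

### 1.4 Main contributions

Consider complete matrices whose preferences form a linear order and have real intensities in $[p,p^c]$, where $p,c>1$. Put
$$
\kappa=\frac{c+1}{c-1},\qquad k=\lceil\kappa\rceil .
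$$
Writing $n=kq+r$ with $0\le r<k$, let
$$
T_k(n)=r\binom{q+1}{2}+(k-r)\binom q2 .
$$
This is the number of edges missing from the $k$-partite Turán graph on $n$ vertices.

Theorem 1 constructs one matrix on which every invariant method has at least $T_k(n)$ violations. These are strict reversals unless $\kappa$ is an integer, in which case they are ties. Theorem 2 gives an invariant method, depending on $p$ and $c$, that never has more violations in this range. The minimax value is therefore exactly $T_k(n)$; see Table 1. Theorem 3 determines the limiting worst-case share of violations for LLSM.

**Table 1.** The minimax number of violations for invariant methods

| Exponent | $k$ | $n=6$ (15 pairs) | $n=9$ (36 pairs) | Limiting share |
|---|---|---|---|---|
| $c\ge3$ | 2 | 6 | 16 | $1/2$ |
| $2\le c<3$ | 3 | 3 | 9 | $1/3$ |
| $5/3\le c<2$ | 4 | 2 | 6 | $1/4$ |
| $3/2\le c<5/3$ | 5 | 1 | 4 | $1/5$ |

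### 1.5 The significance of the results

The guarantee of Csató (2025) depends on which questions are asked. Once all pairs are compared, no fixed exponent $c>1$ allows any invariant method to keep even the worst-case *share* of violations tending to zero.

There is also a positive consequence. If the preferences form a linear order, logarithmic least absolute values violates fewer than half of them, whatever their intensities. In contrast, LLSM can violate almost all of them when $n$ and $c$ are large.

### 1.6 Structure

Section 2 defines the methods and axioms. Section 3 contains the theorems and their proofs. Section 4 returns to the best-worst method and lists limitations and open questions.

## 2 Invariant priorities in an ordinally consistent matrix

Let $n\ge3$. A *pairwise comparison matrix* is a positive $n\times n$ matrix $\mathbf A=[a_{ij}]$ with $a_{ji}=1/a_{ij}$. A *weighting method* assigns to each such matrix a positive vector $\mathbf w(\mathbf A)$ with sum one. We write
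$$
x_{ij}=\log a_{ij},\qquad y_i=\log w_i,\qquad e_{ij}=x_{ij}-y_i+y_j .
$$
Additive constants in $\mathbf y$ are immaterial.

A method is *invariant* if it has the following two properties.

1. Permuting the alternatives permutes their weights in the same way.
2. For every positive diagonal matrix $\mathbf D$, the vector $\mathbf w(\mathbf D\mathbf A\mathbf D^{-1})$ is proportional to $\mathbf D\mathbf w(\mathbf A)$.

The second property is invariance to row multiplication, applied to each row in turn.

A matrix is *ordered* if $a_{ij}>1$ for all $i<j$. Every ordinally consistent matrix without indifferences is ordered after relabelling. For $p,c>1$, let $\mathcal A_n(p,c)$ consist of the matrices satisfying
$$
p\le a_{ij}\le p^c\qquad\text{for all }i<j .
$$
Equivalently, $|x_{ij}-\mu|\le\delta$ for all $i<j$, where
$$
\mu=\frac{c+1}{2}\log p,\qquad \delta=\frac{c-1}{2}\log p .
$$
Note that $\kappa=\mu/\delta>1$, so $k\ge2$.

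An *ordinal violation* in an ordered matrix is a pair $i<j$ with $w_i\le w_j$, as defined in Csató (2025, Section 2). It is *strict* if $w_i<w_j$.

Several methods solve a problem of the form
$$
\min_{\mathbf y}\ \sum_{i<j}f(e_{ij}/h), \tag{1}
$$
where $h>0$ and $f$ is even, convex and unbounded. LLSM uses $f(t)=t^2$ and gives $y_i=\frac1n\sum_jx_{ij}$ (Crawford and Williams, 1985). Logarithmic least absolute values uses $f(t)=|t|$ (Cook and Kress, 1988).

We introduce a further choice. Let $f_k$ be the piecewise linear function that interpolates $t^2/2$ at the integers having the same parity as $k$. If $m$ is such an integer, then $f_k$ has slope $m-1$ on $(m-2,m)$ and slope $m+1$ on $(m,m+2)$.

If (1) has several solutions, we select the one with the smallest $\sum_{i<j}e_{ij}^2$. The optimal error vectors form a nonempty compact convex set, so this determines the weights uniquely. The resulting method is invariant. Indeed, relabelling only permutes the numbers $|e_{ij}|$, and replacing $(\mathbf A,\mathbf w)$ by $(\mathbf D\mathbf A\mathbf D^{-1},\mathbf D\mathbf w)$ leaves them unchanged.

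By the optimality condition for convex functions, every solution of (1) admits a skew-symmetric matrix $[g_{ij}]$ such that
$$
g_{ij}\in\partial f(e_{ij}/h)\quad(i<j),\qquad \sum_jg_{ij}=0\quad(1\le i\le n), \tag{2}
$$
where $\partial f$ denotes the subdifferential.

## 3 The main results

For the lower bound, we superimpose two linear orders so that, after row multiplications, the alternatives become indistinguishable. Circulant perturbations of consistent matrices are a familiar source of examples (see Bozóki, 2014). The task here is to find one that respects the prescribed range.

**Theorem 1.** *Let $n\ge3$, $p,c>1$ and $k=\lceil\kappa\rceil$. There is a matrix in $\mathcal A_n(p,c)$ on which all invariant methods give the same priorities, with at least $T_k(n)$ ordinal violations. If $\kappa$ is not an integer, at least $T_k(n)$ of the violations are strict.*

*Proof.* Let $m_i\in\{0,\dots,n-1\}$ be the remainder of $k(i-1)$ modulo $n$. Define
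$$
x_{ij}=\mu\operatorname{sgn}(j-i)-\delta\operatorname{sgn}(m_j-m_i), \tag{3}
$$
where $\operatorname{sgn}0=0$. The corresponding matrix belongs to $\mathcal A_n(p,c)$.

Let $\psi$ be the $n$-periodic function on the integers with $\psi(0)=0$ and $\psi(d)=1-2d/n$ for $1\le d\le n-1$. For every integer $d$ with $|d|<n$,
$$
\operatorname{sgn}d=\psi(d)+2d/n .
$$
Applying this to both terms of (3) gives
$$
x_{ij}=\bigl[\mu\,\psi(j-i)-\delta\,\psi(k(j-i))\bigr]+y_i-y_j,
\qquad y_i=\frac2n(\delta m_i-\mu i).
$$
The bracket is skew-symmetric and depends only on $j-i$ modulo $n$. It thus defines a pairwise comparison matrix that is unchanged by a cyclic shift of the labels. Anonymity forces equal weights for that matrix. By the second axiom, every invariant method assigns the logarithmic weights $\mathbf y$ to (3).

Group the alternatives according to the value of $\lfloor k(i-1)/n\rfloor$. Each of the $k$ groups consists of the integers in a half-open interval of length $n/k$. Hence $r$ groups have size $q+1$ and the others have size $q$. If $i<j$ belong to the same group, then $m_j-m_i=k(j-i)$, so
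$$
y_j-y_i=\frac{2\delta}{n}(k-\kappa)(j-i)\ge0 .
$$
There are $T_k(n)$ such pairs, and the inequality is strict if $k>\kappa$. ∎

**Example 1.** Take $n=5$, $p=2$ and $p^c=9$, so that $k=2$. Formula (3) yields
$$
\mathbf A=\begin{bmatrix}
1&2&2&2&2\\
1/2&1&2&9&2\\
1/2&1/2&1&9&9\\
1/2&1/9&1/9&1&2\\
1/2&1/2&1/9&1/2&1
\end{bmatrix}.
$$
Every invariant method agrees with LLSM on this matrix. The row products are $16$, $18$, $81/4$, $1/81$ and $1/72$, so
$$
\mathbf w\approx[\,0.2813\quad0.2880\quad0.2949\quad0.0671\quad0.0687\,]^\top .
$$
The stated order $1\succ2\succ3\succ4\succ5$ becomes $3\succ2\succ1\succ5\succ4$.

**Remark 1.** A positive threshold on Saaty's inconsistency ratio does not exclude these examples for all $p$. For fixed $n$ and $c$, matrix (3) tends to the all-ones matrix as $p\to1$, while its violations stay the same.

The upper bounds rest on a counting lemma. An *inversion* of a permutation $\pi$ is a pair $i<j$ with $\pi_i>\pi_j$. The proof uses three classical tools: the necessary conditions on tournament scores (Landau, 1953), the triangle count behind the inequality of Durbin and Stuart (1951), and the nonnegativity of the energy distance. Each is derived where it is needed.

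**Lemma 1.** *Let $k\ge2$ be an integer, $0\le\alpha\le k$, and $\pi$ a permutation of $\{1,\dots,n\}$. Let $[z_{ij}]$ be a skew-symmetric matrix with $|z_{ij}|\le1$ and row sums $s_i$. If every inversion $(i,j)$ satisfies*
$$
s_i-s_j\ge2\alpha(j-i)+2(k-\alpha)(\pi_i-\pi_j), \tag{4}
$$
*then $\pi$ has at most $T_k(n)$ inversions.*

*Proof.* Consider the graph whose edges are the inversions. Let $I$ be its number of edges, $d_i$ the degree of vertex $i$, and $P$ the number of induced paths on three vertices. Write $n=kq+r$ with $0\le r<k$, and put $M=r(q+1)$. Then
$$
2T_k(n)=n(q-1)+M. \tag{5}
$$
For $\mathbf v\in\mathbb R^n$, let $G(\mathbf v)=\sum_{i<j}|v_i-v_j|$. Skew-symmetry implies
$$
\sum_iv_is_i=\sum_{i<j}z_{ij}(v_i-v_j)\le G(\mathbf v). \tag{6}
$$

*Step 1: large cliques.* If $i$ is the first and $j$ the last vertex of a clique of size $b\ge2$, then $j-i$ and $\pi_i-\pi_j$ are both at least $b-1$. Thus $s_i-s_j\ge2k(b-1)$.

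Given $m\ge1$ disjoint cliques of size $b$, let $\mathbf v$ equal $1$ at their first vertices, $-1$ at their last vertices, and $0$ elsewhere. Since $G(\mathbf v)=2m(n-m)$, inequality (6) gives
$$
k(b-1)\le n-m .
$$
Consequently, there is no clique of size $q+2$. This proves the lemma if $q=0$, so assume $q\ge1$. The same inequality shows that there are at most $r$ disjoint cliques of size $q+1$.

Let $N_1$ and $N_2$ be the numbers of vertices of degree $q$ and $q+1$, respectively. We claim that
$$
N_1\le M+P,\qquad N_2\le P. \tag{7}
$$
A vertex of degree $q+1$ has two non-adjacent neighbours, so it is the centre of an induced path. This proves the second inequality. Likewise, in a component without a clique of size $q+1$, every vertex of degree $q$ is the centre of an induced path.

Each of the remaining components, of which there are at most $r$, contains a clique $K$ of size $q+1$. Assign an induced path to each vertex $i\notin K$ of that component as follows.

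- If $i$ has distance at least two from $K$, take the first three vertices of a shortest path from $i$ to $K$.
- Otherwise, take $i$, a neighbour of $i$ in $K$, and a non-neighbour of $i$ in $K$. The last exists because $K$ is a maximal clique.

In both cases, $i$ is the unique vertex of its path farthest from $K$, so the paths are distinct. The size of the component therefore exceeds its number of induced paths by at most $q+1$. Summing over all components proves (7).

*Step 2: displacements.* Put $u_i=\pi_i-i$ and $U=\sum_iu_i^2$. Let $d_i^+$ and $d_i^-$ count the neighbours of $i$ that are larger and smaller than $i$. Then $u_i=d_i^+-d_i^-$. In particular, $u_i$ and $d_i$ have the same parity. Moreover, for any $\mathbf v$,
$$
\sum_{\text{inversions }(i,j)}(v_i-v_j)=\sum_iu_iv_i .
$$
Since $\sum_i\pi_i^2=\sum_ii^2$, we have $\sum_iu_i\pi_i=-\sum_iu_i\,i=U/2$. Summing (4) over the inversions and using (6) yields
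$$
kU\le\sum_iu_is_i\le G(\mathbf u). \tag{8}
$$

If $(i,j)$ and $(j,l)$ are inversions, then so is $(i,l)$. The number of triangles is therefore $\Delta=\sum_id_i^+d_i^-$. Also, $\sum_i\binom{d_i}{2}=3\Delta+P$ and $U=\sum_id_i^2-4\Delta$. Eliminating $\Delta$ gives
$$
3U=\sum_i\bigl((d_i+1)^2-1\bigr)+4P. \tag{9}
$$

*Step 3: comparison with $k$ reversed groups.* Let $B_b=\{b-1,b-3,\dots,1-b\}$, and let $\omega(m)$ be $1$ for odd $m$ and $0$ for even $m$. For every integer $m$,
$$
2\sum_{v\in B_b}|m-v|\le m^2+b^2-\omega(m+b), \tag{10}
$$
with equality if $|m|\le b$. The equality follows by summing the two arithmetic progressions on either side of $m$. If $|m|>b$, the left-hand side is $2b|m|$, and (10) reduces to $\omega(m+b)\le(|m|-b)^2$.

Let $\mathbf u^*\in\mathbb Z^n$ list $r$ copies of $B_{q+1}$ and $k-r$ copies of $B_q$. Its sum of squares $U^*$ satisfies
$$
3U^*=M(q+1)^2+(n-M)q^2-n. \tag{11}
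$$
Exactly $M$ of its coordinates have the parity of $q$. Put $S=r(q+1)^2+(k-r)q^2$. Let $\nu(m)=r$ if $m$ has the parity of $q$, and $\nu(m)=k-r$ otherwise. By (10),
$$
2\sum_j|m-u_j^*|\le km^2+S-\nu(m), \tag{12}
$$
with equality whenever $m$ is a coordinate of $\mathbf u^*$. Summing these equalities gives
$$
4G(\mathbf u^*)=kU^*+nS-r^2(q+1)-(k-r)^2q=4kU^*. \tag{13}
$$
For the last equality, substitute $n=r(q+1)+(k-r)q$ and use (11) together with the identity $ab(a+b)=a^3-a+b^3-b$ for $a=q+1$, $b=q$.

Let $L_m$ and $L_m^*$ count the coordinates of $\mathbf u$ and $\mathbf u^*$ that exceed the integer $m$. Counting the pairs separated by each unit interval shows that
$$
\sum_{i,j}|u_i-u_j^*|-G(\mathbf u)-G(\mathbf u^*)=\sum_m(L_m-L_m^*)^2\ge0 .
$$
Hence
$$
G(\mathbf u)-G(\mathbf u^*)\le\sum_{i,j}|u_i-u_j^*|-\sum_{i,j}|u_i^*-u_j^*| .
$$
Let $N$ be the number of coordinates of $\mathbf u$ with the parity of $q$. Applying (12) to the right-hand side gives
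$$
G(\mathbf u)-G(\mathbf u^*)\le\frac k2(U-U^*)+\frac{k-2r}{2}(N-M).
$$
By (8) and (13), the left-hand side is at least $k(U-U^*)$. Since $|k-2r|\le k$, we obtain
$$
U-U^*\le|N-M|. \tag{14}
$$

*Step 4: conclusion.* Set
$$
\tau_i=d_i+1-q,\qquad E=\sum_i\tau_i-M,\qquad R=\sum_i\tau_i(\tau_i-1)+4P .
$$
By (5), $E=2(I-T_k(n))$. By Step 2, $N=\sum_i\omega(\tau_i)$. Subtracting (11) from (9) gives
$$
3(U-U^*)=(2q+1)E+R. \tag{15}
$$
Every integer $\tau$ satisfies
$$
\tau+3\omega(\tau)\le\tau(\tau-1)+4\cdot\mathbf 1_{\{\tau=1\}},
\qquad
3\tau-3\omega(\tau)\le\tau(\tau-1)+4\cdot\mathbf 1_{\{\tau=2\}} .
$$
These can be checked directly for $0\le\tau\le3$. For other values, they follow from $\tau(\tau-2)\ge3$ and $\tau(\tau-4)\ge0$. Summing over the vertices and using (7), we get
$$
3(N-M)\le R-E,\qquad 3(M-N)\le R-3E .
$$
If $E>0$, then $3|N-M|<R<3(U-U^*)$ by (15), which contradicts (14). Thus $I\le T_k(n)$. ∎

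To apply the lemma to a weight vector, let $\pi_i$ be the rank of alternative $i$ in decreasing order of weight, with ties broken in favour of the larger index. The inversions of $\pi$ are then exactly the ordinal violations.

**Theorem 2.** *Let $n\ge3$.*

*(a) Let $p,c>1$, $k=\lceil\kappa\rceil$ and $\mathbf A\in\mathcal A_n(p,c)$. Every solution of (1) with $f=f_k$ and $h=\mu/(k-1)$ has at most $T_k(n)$ ordinal violations. Consequently,*
$$
\min_{\mathbf w\ \mathrm{invariant}}\ \ \max_{\mathbf A\in\mathcal A_n(p,c)}\ \#\{i<j:\ w_i(\mathbf A)\le w_j(\mathbf A)\}=T_k(n).
$$

*(b) For any ordered matrix, every logarithmic least absolute values solution has at most $T_2(n)=\lfloor(n-1)^2/4\rfloor$ ordinal violations.*

*Proof.* (a) Since $\kappa>k-1$, we have $\delta<h$. Therefore
$$
|x_{ij}/h-(k-1)|<1\qquad(i<j). \tag{16}
$$
Let $\mathbf y$ be a solution, $\pi$ its ranking, and $[g_{ij}]$ as in (2). Denote rounding towards zero by $\operatorname{trunc}$, and define the skew-symmetric matrices
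$$
\Phi_{ij}=\operatorname{sgn}(\pi_j-\pi_i)+2\operatorname{trunc}\!\left(\frac{y_i-y_j}{2h}\right),
\qquad
b_{ij}=(k-1)\operatorname{sgn}(j-i)-\Phi_{ij}.
$$
Since $\pi_i<\pi_j$ implies $y_i\ge y_j$, each $\Phi_{ij}$ with $i\ne j$ is an odd integer within distance one of $(y_i-y_j)/h$. Thus, for $i<j$, the integer $b_{ij}$ has the parity of $k$, and (16) gives
$$
|e_{ij}/h-b_{ij}|<2 .
$$
On the open interval $(b_{ij}-2,b_{ij}+2)$, every subgradient of $f_k$ lies in $[b_{ij}-1,b_{ij}+1]$. Hence $z_{ij}=b_{ij}-g_{ij}$ defines a skew-symmetric matrix with entries in $[-1,1]$. By (2), its row sums are
$$
s_i=(k-1)(n+1-2i)-(n+1-2\pi_i)-2\sum_{l=1}^n\operatorname{trunc}\!\left(\frac{y_i-y_l}{2h}\right).
$$
For an inversion $(i,j)$ we have $y_i\le y_j$. As $\operatorname{trunc}$ is nondecreasing, it follows that
$$
s_i-s_j\ge2(k-1)(j-i)+2(\pi_i-\pi_j).
$$
Lemma 1 applies with $\alpha=k-1$. The method is invariant under the selection rule of Section 2, so Theorem 1 gives the minimax identity.

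(b) Take $f(t)=|t|$ and $h=1$ in (2). Then $|g_{ij}|\le1$. For an inversion, $e_{ij}\ge x_{ij}>0$, so $g_{ij}=1$. Therefore
$$
z_{ij}=\operatorname{sgn}(j-i)-\operatorname{sgn}(\pi_j-\pi_i)-g_{ij}
$$
lies in $[-1,1]$ for all $i,j$. The row sums are $s_i=2(\pi_i-i)$, and Lemma 1 applies with $k=2$ and $\alpha=1$. ∎

We next compare LLSM with this optimum. For $n=\ell b+t$ with $0\le t<b$, put
$$
C(n,b)=\ell\binom b2+\binom t2 .
$$

**Theorem 3.** *Fix $p,c>1$. Let $V_n$ be the largest number of ordinal violations of LLSM on $\mathcal A_n(p,c)$.*

*(a) If $\kappa$ is an integer, then $V_n=T_\kappa(n)$ for all $n\ge3$.*

*(b) In general, $V_n\le C(n,\lfloor(n-1)/\kappa\rfloor+1)$. If $n\ge\kappa$, then also $V_n\ge C(n,\lfloor n/\kappa\rfloor)$.*

*(c) We have*
$$
\lim_{n\to\infty}V_n\Big/\binom n2=\frac{\lfloor\kappa\rfloor+(\kappa-\lfloor\kappa\rfloor)^2}{\kappa^2}.
$$
*This equals the minimax share $1/\lceil\kappa\rceil$ if $\kappa$ is an integer, and is larger otherwise.*

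*Proof.* The matrices in $\mathcal A_n(p,c)$ are exactly those given by $x_{ij}=\mu\operatorname{sgn}(j-i)-\delta z_{ij}$, where $[z_{ij}]$ is skew-symmetric with entries in $[-1,1]$. If $s_i$ are its row sums, LLSM gives $ny_i=\mu(n+1-2i)-\delta s_i$. Hence a pair $i<j$ is violated if and only if
$$
s_i-s_j\ge2\kappa(j-i). \tag{17}
$$

(a) Apply Lemma 1 with $\alpha=k=\kappa$, together with Theorem 1.

(b) Let $b=\lfloor(n-1)/\kappa\rfloor+1$. Since $|s_i|\le n-1$, condition (17) implies $j-i<b$. In particular, no violation occurs within a residue class modulo $b$.

Now list the members of two residue classes in increasing order. The classes alternate, and members two places apart differ by $b$. Thus only consecutive members can form a violation. By transitivity, no two of these violations share a member. Classes of sizes $n_1$ and $n_2$ therefore contribute at most $\lfloor(n_1+n_2)/2\rfloor$ violations. If $n=\ell b+t$, then $t$ classes have size $\ell+1$ and the rest have size $\ell$. Summing over pairs of classes gives $C(n,b)$.

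For the lower bound, split the alternatives into consecutive groups of size $\lfloor n/\kappa\rfloor$ and at most one smaller group. To the $a$th member of a group of size $b'$, assign the interval $[(a-1)/b',a/b']$. Denote the interval of alternative $i$ by $J_i$ and its midpoint by $\xi_i$. Let $z_{ij}$ be the mean of $\operatorname{sgn}(v'-v)$ over $(v,v')\in J_i\times J_j$.

This matrix is skew-symmetric with entries in $[-1,1]$. The intervals of each group tile $[0,1]$, so $s_i=n(1-2\xi_i)$. For $i<j$ in a group of size $b'\le n/\kappa$,
$$
s_i-s_j=2n(j-i)/b'\ge2\kappa(j-i).
$$
By (17), every pair within a group is violated.

(c) We have $2C(n,b)/n^2=F(b/n)-1/n$, where
$$
F(\beta)=\lfloor1/\beta\rfloor\beta^2+\bigl(1-\lfloor1/\beta\rfloor\beta\bigr)^2
$$
is continuous on $(0,1]$. Both bounds in (b) thus give the limit $F(1/\kappa)$. This is a sum of squares of $\lceil\kappa\rceil$ positive numbers with total one. It is therefore at least $1/\lceil\kappa\rceil$, with equality exactly when these numbers coincide, that is, when $\kappa$ is an integer. ∎

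**Corollary 1.** *Some invariant method avoids all ordinal violations on $\mathcal A_n(p,c)$ if and only if $c<n/(n-2)$. In that case LLSM does so.*

*Proof.* We have $T_k(n)=0$ exactly when $k\ge n$. This means $\kappa>n-1$, or equivalently $c<n/(n-2)$. Theorem 3(b) then gives $V_n\le C(n,1)=0$. ∎

**Corollary 2.** *For ordered matrices with real intensities in $[2,9]$, the minimax number of violations among invariant methods is $\lfloor(n-1)^2/4\rfloor$. Logarithmic least absolute values attains it for all $n\ge3$, and LLSM attains it for $3\le n\le25$. For odd $n$, these statements also hold on the Saaty scale $\{2,\dots,9\}$.*

*Proof.* Here $\kappa=\log18/\log4.5\approx1.9217$, so $k=2$, and Theorems 1 and 2(b) apply. Since $48/25<\kappa<2$, we have $(n-1)/2<(n-1)/\kappa<n/2$ for $n\le25$. Theorem 3(b) then gives $V_n\le C(n,\lceil n/2\rceil)=T_2(n)$. For odd $n$, the remainders $m_i$ are distinct, so matrix (3) uses only the intensities 2 and 9. ∎

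## 4 Discussion

For invariant methods on complete ordered matrices, the best possible guarantee depends on the range $[p,p^c]$ only through the integer $k$. Narrowing the range can help only when $c$ falls below one of the values $3,\ 2,\ 5/3,\ 3/2,\dots$ The largest of these is the exponent found by Csató (2025) for the best-worst method.

### 4.1 A comparison with the best-worst method

In a best-worst method matrix, only the $2n-3$ comparisons involving the best alternative $B$ or the worst alternative $W$ are known. The equations of Csató (2025) also bound the number of violations beyond the exponent three.

**Proposition 1.** *Suppose that $a_{BW}$, and $a_{Bj}$ and $a_{jW}$ for all $j\ne B,W$, lie in $[p,p^c]$. Then LLSM violates at most $\max\{0,\ n-2(n-1)/(c-1)\}$ of the known comparisons.*

*Proof.* Use logarithms to base $p$, and put $D=y_B-y_W$. The normal equations give
$$
nD=2x_{BW}+\sum_{j\ne B,W}(x_{Bj}+x_{jW}),
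\qquad
2y_j-y_B-y_W=x_{jW}-x_{Bj}\quad(j\ne B,W).
$$
Thus $D>0$, and each $j\ne B,W$ occurs in at most one violation. If it does, then $D\le|x_{jW}-x_{Bj}|\le c-1$, so $x_{Bj}+x_{jW}\ge2+D$. With $v\ge1$ violations, the first equation gives $nD\ge2(n-1)+vD$. Hence $(n-v)(c-1)\ge2(n-1)$. ∎

For intensities in $[2,9]$ and large $n$, LLSM therefore violates fewer than 4% of the best-worst comparisons. On complete ordered matrices in the same range, every invariant method can strictly reverse almost 50%. This is a worst-case counterpart of the observation of Rezaei (2015). It concerns only stated preferences and does not imply that the best-worst method ranks uncompared pairs correctly.

### 4.2 Limitations

The lower bound needs invariance. A method that imposes the stated order as a constraint avoids every violation on ordered matrices. By Corollary 1, it must give up one of the two axioms.

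When $\kappa$ is an integer, the exact minimax value relies on counting ties as violations. For all other $\kappa$, it is the same under either convention. On a discrete scale, the upper bounds remain valid. Theorem 1 requires the values $p$ and $p^c$ to be available, and also $p^{(c+1)/2}$ if $\gcd(k,n)>1$.

Finally, the results concern the worst case and say nothing about how often decision-makers produce such matrices.

### 4.3 Open questions

For $c<3$, our optimal method uses the range as an input. We do not know whether a single invariant method can be optimal for all $p$ and $c$ simultaneously.

Theorem 1 applies to the eigenvector method, but we have no matching upper bound for it. It would also be useful to find the minimax number for designs between the best-worst and the complete one, such as those comparing every alternative with three or more reference alternatives.

## References

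Bozóki, S. (2014). Inefficient weights from pairwise comparison matrices with arbitrarily small inconsistency. *Optimization*, 63(12):1893–1901.

Cook, W. D. and Kress, M. (1988). Deriving weights from pairwise comparison ratio matrices: An axiomatic approach. *European Journal of Operational Research*, 37(3):355–362.

Crawford, G. and Williams, C. (1985). A note on the analysis of subjective judgment matrices. *Journal of Mathematical Psychology*, 29(4):387–405.

Csató, L. (2017). Eigenvector Method and rank reversal in group decision making revisited. *Fundamenta Informaticae*, 156(2):169–178. arXiv:1706.03606.

Csató, L. (2024). How to choose a completion method for pairwise comparison matrices with missing entries: An axiomatic result. *International Journal of Approximate Reasoning*, 164:109063. arXiv:2304.14111.

Csató, L. (2025). The logarithmic least squares priorities and ordinal violations in the best-worst method. *Expert Systems with Applications*, 265:125966. arXiv:2304.12626.

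Csató, L. and Rónyai, L. (2016). Incomplete pairwise comparison matrices and weighting methods. *Fundamenta Informaticae*, 144(3–4):309–320. arXiv:1507.00461.

Durbin, J. and Stuart, A. (1951). Inversions and rank correlation coefficients. *Journal of the Royal Statistical Society, Series B*, 13(2):303–309.

Faramondi, L., Oliva, G., and Bozóki, S. (2020). Incomplete analytic hierarchy process with minimum weighted ordinal violations. *International Journal of General Systems*, 49(6):574–601. arXiv:1904.04701.

Furtado, S. and Johnson, C. R. (2026). Rank reversals in efficient vectors for pairwise comparisons. arXiv:2611.13958.

Golany, B. and Kress, M. (1993). A multicriteria evaluation of methods for obtaining weights from ratio-scale matrices. *European Journal of Operational Research*, 69(2):210–220.

Kułakowski, K. (2015). Notes on order preservation and consistency in AHP. *European Journal of Operational Research*, 245(1):333–337.

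Landau, H. G. (1953). On dominance relations and the structure of animal societies: III. The condition for a score structure. *Bulletin of Mathematical Biophysics*, 15:143–148.

Rezaei, J. (2015). Best-worst multi-criteria decision-making method. *Omega*, 53:49–57.

Saaty, T. L. (1980). *The Analytic Hierarchy Process*. McGraw-Hill, New York.

Tran, N. M. (2013). Pairwise ranking: Choice of method can produce arbitrarily different rank order. *Linear Algebra and its Applications*, 438(3):1012–1024. arXiv:1103.1110.
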